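\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\w}{\bm{\mathrm w}}
\newcommand{\rr}{\bm{\mathrm r}}
\newcommand{\g}{\bm{\mathrm g}}
\newcommand{\xx}{\bm{\mathrm x}}
\newcommand{\one}{\bm 1}
\newcommand{\R}{\mathbb R}
\newcommand{\bn}[1]{\|#1\|_{b,\infty}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Irreversible Transfer in Nonconvex Multi-Task Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-task Gradient Descent (MGD) trains one model per label and passes parameter values between the models through a stochastic matrix, which may be asymmetric. Its target is an equilibrium of a game among the tasks, and its analysis assumes strongly convex costs. In this paper, we ask which transfer matrices remain usable when the costs are smooth but nonconvex. The answer is governed by one number $\iota$, which vanishes exactly when the matrix is a reversible Markov chain. Let $L$ be the smoothness constant, $\zeta$ the dissimilarity of the task gradients, and $\sigma$ the transfer strength. Once $\sigma/L$ exceeds a constant times the mixing time, MGD reaches an equilibrium residual $O(L\zeta\iota/\sigma)$ in a number of steps independent of the dimension $d$. To improve on this by more than an absolute constant factor, every randomized algorithm needs $e^{\Omega(d)}$ queries. Both bounds hold for each irreducible transfer matrix individually. At every transfer strength we obtain a dichotomy: equilibria can be approximated efficiently to any accuracy if and only if the transfer is reversible. The hard instances can be written as multi-label logistic problems with three training instances.
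\end{abstract}

\section{Introduction}

In multi-label learning, each instance carries a subset of $T$ labels, and predicting one label can be regarded as one task. Formally, task $i$ has a parameter $\bm w_i\in\R^d$ and a cost $f_i(\bm w_i)$. To exploit the relations among the labels, Bai, Ong, He and Gupta \cite{bai19,bai20} introduced Multi-task Gradient Descent (MGD). With fixed coefficients it reads
\begin{align}\label{mgd}
\bm w_i^{t+1}=(1-\alpha\sigma)\bm w_i^t+\alpha\sigma\sum_{j=1}^Tm_{ij}\bm w_j^t-\alpha\nabla f_i(\bm w_i^t),
\end{align}
where $\alpha$ is the step size, $\sigma>0$ is the transfer strength, and $M=(m_{ij})$ is row-stochastic.

Two advantages are put forward in \cite{bai19}. The method asks little of the underlying model, and it permits $m_{ij}\neq m_{ji}$, which is difficult to obtain from a regularizer. The fixed points of \eqref{mgd} are accordingly described there as Nash equilibria. For strongly convex costs and small steps the iteration is a contraction, so asymmetry causes no computational difficulty. A nonlinear classifier, however, has nonconvex costs. It is then natural to ask whether the two advantages are compatible: \emph{for which matrices $M$, and to what accuracy, can the equilibrium of MGD still be found?}

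We answer this question in terms of the irreversibility $\iota$ and the mixing time $\tau$ of $M$, both defined in \eqref{defs}. Suppose that the costs are $L$-smooth and that their gradients differ by at most $\zeta$. Let $\varepsilon^\star$ be the best equilibrium residual that can be guaranteed with a number of queries independent of $d$. We prove that
\begin{align}\label{headline}
c\,\frac{L\zeta\iota}{\sigma}\leq\varepsilon^\star\leq 9\,\frac{L\zeta\iota}{\sigma}\qquad\text{if }\sigma\geq10L\tau,
\end{align}
where $c>0$ is absolute. MGD itself attains the upper bound. Below the lower bound, $e^{\Omega(d)}$ queries are necessary, even for a centralized algorithm that sees derivatives of all orders. For smaller $\sigma$, we show that $\varepsilon^\star$ is of order $\zeta\iota$, up to factors depending on the mixing and the stationary distribution of $M$. Reversibility is therefore the exact condition for tractability. It allows many asymmetric matrices, including the cosine rule of \cite{bai19}, but an arbitrarily small circulation among three tasks destroys it.

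The remainder of the paper first reviews related work. We then formulate the problem and prove the upper and lower bounds. After that, we apply them to multi-label models and to concrete transfer rules, and conclude.

\section{Related Work}

Earlier work falls into three groups. The first concerns decentralized gradient descent (DGD), which is \eqref{mgd} with $\alpha\sigma=1$. For strongly convex costs, its fixed point is analyzed in \cite{yuan,versini}. For nonconvex costs, the closest result is that of Zeng and Yin \cite{zeng}. They assume a symmetric matrix and prove that the residual vanishes, by viewing the iteration as gradient descent on a penalized objective. Their argument extends to reversible matrices after weighting the tasks, and we claim no novelty for that case. Complexity bounds for directed networks, such as \cite{liang}, concern stationary points of the averaged cost, which can be found in polynomially many steps. In MGD the differences between the models are the purpose of the method, so the fixed point itself is the object to compute.

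The second group concerns dynamics that fail to converge. Letcher \cite{letcher} gives games on which broad classes of gradient methods cycle. Sidorenko and Thunberg \cite{sidorenko} construct attracting rotations for directed consensus on spheres. On the positive side, Candogan, Ozdaglar and Parrilo \cite{candogan} show that learning in a game close to a potential game approaches the approximate equilibria. Our upper bounds follow this principle, and the main work is to find a potential whose error has the optimal order.

The third group concerns query lower bounds. Hirsch, Papadimitriou and Vavasis \cite{hpv} hide a Brouwer fixed point at the end of a long path. Babichenko \cite{babichenko} treats randomized algorithms and passes to Nash equilibria through an imitation game, and Rubinstein \cite{rubinstein} gives a version in the Euclidean norm. Exponential bounds for min-max problems are proved in \cite{dsz} under coupled constraints and in \cite{bernasconi} under product constraints. Our Lemma~\ref{path} is a smooth variant of the construction of \cite{hpv,rubinstein}, combined with hidden random directions as in \cite{carmon}.

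In these lower bounds for games, the interaction between the players is designed as part of the hard instance. In MGD the interaction is linear, attractive and prescribed, and only the private costs can be chosen. To our knowledge, neither hardness for every irreversible matrix nor a matching accuracy threshold was previously known.

\section{The Accuracy Limit of MGD}

In this section, we formulate the problem and construct an approximate potential. We then give the convergence analysis and the matching complexity bound.

The transpose of $A$ is $A'$. The norm $\|\cdot\|$ is the Euclidean norm or the operator norm it induces, and $\|A\|_\infty$ is the largest absolute row sum. A $T\times T$ matrix acts on a tuple $\w=(\bm w_1,\dots,\bm w_T)$ of vectors or matrices by $(A\w)_i=\sum_jA_{ij}\bm w_j$. The tuple whose entries all equal $\bm z$ is $\one\bm z$, and $\nabla f(\w)=(\nabla f_i(\bm w_i))_i$. As in \cite{bai19}, we use the block maximum norm $\bn{\w}=\max_i\|\bm w_i\|$, which satisfies $\bn{A\w}\leq\|A\|_\infty\bn{\w}$. The constants $c,C,c_0,C_0,\dots$ are positive and absolute. In particular, they do not depend on $d$, $T$ or $M$.

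\subsection{Problem Formulation}

Let $T\geq2$, and let $M$ be row-stochastic and irreducible with positive diagonal. Let $\bm\pi$ be its stationary distribution. Put $\Pi=\text{diag}\{\pi_i\}$ and $\ip{\xx}{\w}_\pi=\sum_i\pi_i\ip{\bm x_i}{\bm w_i}$, with norm $\|\cdot\|_\pi$. The adjoint of $A$ in this inner product is $A^*=\Pi^{-1}A'\Pi$. The matrix $M$ is \emph{reversible} if $M^*=M$, that is, if $\pi_im_{ij}=\pi_jm_{ji}$ for all $i,j$. Define
\begin{align*}
\Lambda=I-M,\quad E=\one\bm\pi',\quad Z=\sum_{k\geq0}(M^k-E).
\end{align*}
Then $Z\Lambda=\Lambda Z=I-E$, $Z\one=\bm0$, $\bm\pi'Z=\bm0'$, and
\begin{align}\label{dirichlet}
\ip{\xx}{\Lambda\xx}_\pi=\frac12\sum_{i,j}\pi_im_{ij}\|\bm x_i-\bm x_j\|^2\geq0.
\end{align}
Let $\Omega=\Pi Z-Z'\Pi$. The \emph{irreversibility} and the \emph{mixing time} of $M$ are
\begin{align}\label{defs}
\begin{split}
\iota&=\max_{\bm p,\bm q\in[-1,1]^T}\bm p'\Omega\bm q,\\
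\tau&=\max_{A\in\{M,M^*\}}\sum_{k\geq0}\|A^k-E\|_\infty.
\end{split}
\end{align}
We have $\Omega'=-\Omega$, $\Omega\one=\bm0$, and $\|Z\|_\infty,\|Z^*\|_\infty\leq\tau$. Also $\tau\geq1$ and $\iota\leq2\tau$. Since
\begin{align}\label{flux}
\Lambda'\Omega\Lambda=\Lambda'\Pi-\Pi\Lambda=\Pi(\Lambda^*-\Lambda),
\end{align}
$\iota=0$ implies that $M$ is reversible. Conversely, $M^*=M$ gives $Z^*=Z$ and $\iota=0$.

The class $\mathcal F_d(L,\zeta)$ consists of the tuples of $C^2$ costs $f_i:\R^d\to[0,\infty)$ such that, for all $i,j$ and $\bm x$,
\begin{align*}
\|\nabla^2f_i(\bm x)\|\leq L,\qquad\|\nabla f_i(\bm x)-\nabla f_j(\bm x)\|\leq\zeta.
\end{align*}
We write $\Delta=\sum_i\pi_if_i(\bm0)$. The \emph{residual} is
\begin{align*}
\rr(\w)=\nabla f(\w)+\sigma\Lambda\w,
\end{align*}
so that \eqref{mgd} reads $\w^{t+1}=\w^t-\alpha\rr(\w^t)$. We call $\w$ an \emph{$\varepsilon$-equilibrium} if $\bn{\rr(\w)}\leq\varepsilon$. Applying $Z$ to the residual gives
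\begin{align}\label{split}
\w=\one\bm z+\sigma^{-1}Z\big(\rr(\w)-\nabla f(\w)\big),\quad\bm z=\sum_i\pi_i\bm w_i.
\end{align}

The block $\bm r_i$ is the gradient in $\bm w_i$ of $f_i(\bm w_i)+\frac\sigma2\sum_jm_{ij}\|\bm w_i-\bm w_j\|^2$, which is the cost of player $i$ in the game of \cite{bai19}. The entries of $Z$ are at most $\tau/2$ in modulus, so $1-\pi_i=(\Lambda Z)_{ii}\leq(1-m_{ii})\tau$. Hence, if $\sigma(1-\pi_i)>L\tau$ for all $i$, every player's cost is strongly convex in its own variable, and the zeros of $\rr$ are exactly the Nash equilibria. In general they are the first-order equilibria.

An algorithm knows $M,\sigma,L,\zeta$ and accesses the costs by queries. A query at $\bm x\in\R^d$ returns the values and all existing derivatives of all the $f_i$ at $\bm x$. Call $\varepsilon$ \emph{attainable} if, for every bound on $\Delta$, some algorithm finds an $\varepsilon$-equilibrium of every such instance with probability at least $1/2$, using a number of queries independent of $d$. Let $\varepsilon^\star$ be the infimum of the attainable $\varepsilon$.

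\subsection{An Approximate Potential}

Under strong transfer, a configuration with small residual is nearly determined by its mean. We show that the force acting on the mean is a gradient up to an error proportional to $\iota$. We use Grothendieck's inequality with Krivine's bound on the constant \cite{krivine}: for any vectors $\bm a_i,\bm b_j$ in a real Euclidean space,
\begin{align}\label{groth}
\Big|\sum_{i,j}\Omega_{ij}\ip{\bm a_i}{\bm b_j}\Big|\leq1.8\,\iota\max_i\|\bm a_i\|\max_j\|\bm b_j\|.
\end{align}

\begin{lemma}\label{pot}
Let $f\in\mathcal F_d(L,\zeta)$, $\eta=L\tau/\sigma\leq1/10$ and $\varepsilon_0=L\zeta\iota/\sigma$. For each $\bm z\in\R^d$, the equation
\begin{align}\label{slave}
\hat\w=\one\bm z-\sigma^{-1}Z\g,\qquad\g=\nabla f(\hat\w),
\end{align}
has a unique solution $\hat\w(\bm z)$. Put $\bm v(\bm z)=\sum_i\pi_i\bm g_i$ and
\begin{align*}
\Phi(\bm z)=\sum_i\pi_if_i(\hat{\bm w}_i)+\frac1{2\sigma}\ip{\g}{Z\g}_\pi.
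\end{align*}
Then $\bm v$ is $\frac{10}9L$-Lipschitz, $\Phi\geq0$, $\Phi(\bm0)\leq\Delta+\tau\zeta^2/\sigma$, and
\begin{align}\label{near}
\|\nabla\Phi(\bm z)-\bm v(\bm z)\|\leq2\varepsilon_0\quad\text{for all }\bm z.
\end{align}
\end{lemma}

\begin{proof}
The right side of \eqref{slave} is an $\eta$-contraction of $\hat\w$ in the block maximum norm. Thus the solution is unique and $(1-\eta)^{-1}$-Lipschitz in $\bm z$, and it is $C^1$ by the implicit function theorem. Each $\bm g_i$, and hence $\bm v$, is $\frac{10}9L$-Lipschitz.

Let $\bm g_0=\nabla f_1(\bm z)$ and $G=\max_i\|\bm g_i-\bm g_0\|$. Since $Z\one=\bm0$, we have $\bn{\hat\w-\one\bm z}\leq\tau G/\sigma$. Therefore $G\leq\zeta+\eta G$, which gives $G\leq\frac{10}9\zeta$.

Let a dot denote the derivative along a unit vector $\bm e$. The derivative of $\hat\w$ is $\one\bm e-\sigma^{-1}Z\dot\g$, so
\begin{align*}
\dot\Phi-\ip{\bm v}{\bm e}&=\frac1{2\sigma}\big(\ip{\dot\g}{Z\g}_\pi-\ip{\g}{Z\dot\g}_\pi\big)\\
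&=\frac1{2\sigma}\sum_{i,j}\Omega_{ij}\ip{\dot{\bm g}_i}{\bm g_j-\bm g_0},
\end{align*}
where we used $\Omega\one=\bm0$. By \eqref{groth}, this is at most $0.9(10/9)^2\varepsilon_0\leq2\varepsilon_0$ in modulus, which proves \eqref{near}.

For $\xx=Z\g$ we have $\ip{\g}{Z\g}_\pi=\ip{\Lambda\xx}{\xx}_\pi\geq0$, so $\Phi\geq0$. Finally, at $\bm z=\bm0$ smoothness gives
\begin{align*}
f_i(\bm0)\geq f_i(\hat{\bm w}_i)-\ip{\bm g_i}{\hat{\bm w}_i}-\tfrac L2\|\hat{\bm w}_i\|^2.
\end{align*}
Average this over $\bm\pi$ and use $-\ip{\g}{\hat\w}_\pi=\sigma^{-1}\ip{\g}{Z\g}_\pi\geq0$. The result is $\Phi(\bm0)\leq\Delta+\frac L2(\tau G/\sigma)^2\leq\Delta+\tau\zeta^2/\sigma$.
\end{proof}

\subsection{Convergence Analysis}

The first theorem concerns the unmodified iteration. Its range of step sizes contains the range $\alpha<2/(2\sigma+L)$ of \cite{bai19}.

\begin{theorem}\label{upper}
Let $f\in\mathcal F_d(L,\zeta)$, $\sigma\geq10L\tau$ and $0<\alpha\leq1/\sigma$. Starting from $\w^0=\bm0$, iteration \eqref{mgd} satisfies, for every $K\geq1$,
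\begin{align*}
\frac1K\sum_{t<K}\bn{\rr(\w^t)}^2\leq\Big(\frac{9L\zeta\iota}\sigma\Big)^2+\frac{8\Delta+24\tau\zeta^2/\sigma}{\alpha K}.
\end{align*}
\end{theorem}

\begin{proof}
Write $\rr^t=\rr(\w^t)$. Let $\bm z^t$ and $\bar{\bm r}^t$ be the $\bm\pi$-means of $\w^t$ and $\rr^t$. Then $\bar{\bm r}^t=\sum_i\pi_i\nabla f_i(\bm w_i^t)$ and $\bm z^{t+1}=\bm z^t-\alpha\bar{\bm r}^t$. Put $a_t=\|\bar{\bm r}^t\|$ and $b_t=\bn{\rr^t}$, so that $a_t\leq b_t$. Let $a$ and $b$ be the Euclidean norms of $(a_t)_{t<K}$ and $(b_t)_{t<K}$.

We first bound the mean residual. Subtracting \eqref{slave} from \eqref{split} gives
\begin{align*}
(1-\eta)\bn{\w^t-\hat\w(\bm z^t)}\leq\tau b_t/\sigma,
\end{align*}
and hence $\|\bar{\bm r}^t-\bm v(\bm z^t)\|\leq b_t/9$. Integrate \eqref{near} along the segment from $\bm z^t$ to $\bm z^{t+1}$. Since $\alpha L\leq1/10$,
\begin{align*}
\frac{\Phi(\bm z^{t+1})-\Phi(\bm z^t)}\alpha&\leq-\ip{\bm v(\bm z^t)}{\bar{\bm r}^t}+\frac{a_t^2}{18}+2\varepsilon_0a_t\\
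&\leq-a_t^2+\frac{b_t^2}6+2\varepsilon_0b_t.
\end{align*}
Summing over $t$ and using $2\varepsilon_0b_t\leq b_t^2/10+10\varepsilon_0^2$, we obtain
\begin{align}\label{mean}
a^2\leq\frac{\Phi(\bm0)}\alpha+\frac4{15}b^2+10K\varepsilon_0^2.
\end{align}

We next bound the deviation from the mean. Let $\beta=\alpha\sigma\in(0,1]$. The residual obeys $\rr^{t+1}=(I-\beta\Lambda)\rr^t+\xx^t$, where $\xx^t=\nabla f(\w^{t+1})-\nabla f(\w^t)$ satisfies $\bn{\xx^t}\leq\alpha Lb_t$. Thus
\begin{align*}
\rr^t-\one\bar{\bm r}^t=G_t\rr^0+\sum_{k<t}G_{t-1-k}\xx^k,
\end{align*}
where $G_t=(I-\beta\Lambda)^t-E$. By the binomial theorem,
\begin{align*}
G_t=\sum_{k\leq t}\binom tk\beta^k(1-\beta)^{t-k}(M^k-E).
\end{align*}
For fixed $k$, the coefficients sum over $t$ to $1/\beta$. Hence $\sum_t\|G_t\|_\infty\leq\tau/\beta$. Also $\|G_t\|_\infty\leq2$, and $G_t\one=\bm0$ gives $\bn{G_t\rr^0}\leq\zeta\|G_t\|_\infty$. Young's convolution inequality now yields
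\begin{align*}
b\leq a+\zeta\sqrt{2\tau/\beta}+\eta b.
\end{align*}
Consequently $a^2\geq\frac25b^2-2\tau\zeta^2/\beta$. Together with \eqref{mean} and the bound on $\Phi(\bm0)$, this gives
\begin{align*}
\frac2{15}b^2\leq\frac{\Delta+3\tau\zeta^2/\sigma}\alpha+10K\varepsilon_0^2,
\end{align*}
which implies the claim.
\end{proof}

For weak transfer, we use a modified iteration. Let $S=(\Lambda+\Lambda^*)/2$. By \eqref{dirichlet}, its spectrum lies in $[0,2]$ and its kernel is spanned by $\one$. Let $\mu$ be its smallest positive eigenvalue, and put
\begin{align}\label{Psi}
\Psi(\w)=\sum_i\pi_if_i(\bm w_i)+\frac\sigma2\ip{\w}{S\w}_\pi.
\end{align}
Its gradient in the $\pi$-inner product is $\nabla_\pi\Psi(\w)=\nabla f(\w)+\sigma S\w$. Start from $\w^0=\bm0$. At step $t$, compute $\xx=\w^t-\nabla_\pi\Psi(\w^t)/(L+2\sigma)$, and let $\w^{t+1}$ minimize $\Psi$ among the $T+1$ tuples $\xx,\one\bm x_1,\dots,\one\bm x_T$.

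\begin{theorem}\label{weak}
For every $\sigma>0$ and $f\in\mathcal F_d(L,\zeta)$, the modified iteration satisfies
\begin{align*}
\min_{t<K}\bn{\rr(\w^t)}\leq\frac{2\zeta\iota}{\mu\pi_{\min}^{3/2}}+\sqrt{\frac{2(L+2\sigma)\Delta}{\pi_{\min}K}},
\end{align*}
where $\pi_{\min}=\min_i\pi_i$. If $M$ is reversible, the same bound holds for \eqref{mgd} with $\alpha=1/(L+2\sigma)$.
\end{theorem}

\begin{proof}
The function $\Psi$ is nonnegative and $(L+2\sigma)$-smooth in $\|\cdot\|_\pi$, and $\Psi(\bm0)=\Delta$. Each step decreases it by at least $\|\nabla_\pi\Psi(\w^t)\|_\pi^2/(2L+4\sigma)$. Since $\bn{\cdot}\leq\pi_{\min}^{-1/2}\|\cdot\|_\pi$, there is $t<K$ for which $\bn{\nabla_\pi\Psi(\w^t)}$ is at most the square root in the statement. If $M$ is reversible, then $\rr=\nabla_\pi\Psi$, and this argument applies directly to \eqref{mgd}.

In general, every iterate $\w$ satisfies $\Psi(\w)\leq\Psi(\one\bm w_j)$ for all $j$. Average these inequalities over $\bm\pi$. With $\tilde\w=\w-E\w$ and the $\zeta$-Lipschitz functions $f_{ij}=f_i-f_j$, we obtain
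\begin{align*}
\frac{\sigma\mu}2\|\tilde\w\|_\pi^2&\leq\sum_{i,j}\pi_i\pi_j\big(f_i(\bm w_j)-f_i(\bm w_i)\big)\\
&=\frac12\sum_{i,j}\pi_i\pi_j\big(f_{ij}(\bm w_j)-f_{ij}(\bm w_i)\big)\leq\zeta\|\tilde\w\|_\pi.
\end{align*}
Thus $\sigma\bn{\tilde\w}\leq2\zeta/(\mu\sqrt{\pi_{\min}})$. By \eqref{flux},
\begin{align*}
\rr(\w)-\nabla_\pi\Psi(\w)=-\tfrac\sigma2\Pi^{-1}\Lambda'\Omega\Lambda\tilde\w.
\end{align*}
The entries of $\Lambda$ lie in $[-1,1]$, and $\bn{\Lambda\tilde\w}\leq2\bn{\tilde\w}$. Pairing each block with a unit vector and using \eqref{defs} bounds the norm of the right side by $\sigma\iota\bn{\tilde\w}/\pi_{\min}$. This gives the first term.
\end{proof}

\subsection{Complexity Analysis}

We now show that no algorithm can remove the term proportional to $\iota$.

\begin{theorem}\label{lower}
There are absolute constants $c,C>0$ with the following property. Let $M$ be irreversible, let $\sigma,L,\zeta>0$, and put $\lambda=\min\{L,\sigma/\tau\}$. Let $d\geq C$ be even. For every randomized algorithm making at most $e^{cd}$ queries, there is a $C^\infty$ instance in $\mathcal F_d(L,\zeta)$ on which the output $\w$ satisfies
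\begin{align*}
\bn{\rr(\w)}>c\,\frac{\lambda\zeta\iota}\sigma
\end{align*}
with probability at least $1-e^{-cd}$. The instance has $\Delta\leq C\zeta^2/\lambda$, and it has an exact equilibrium of block maximum norm at most $C\zeta/\lambda$.
\end{theorem}

The proof uses two lemmas. The first shows that irreversible transfer converts suitable quadratic costs into a pure rotation of the mean. The conversion has to be exact, because $\iota$ may be arbitrarily small compared with $\tau$. Let
\begin{align*}
P=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad Q=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},
\end{align*}
so that $PQ-QP=2J$.

\begin{lemma}\label{rot}
Let $\iota>0$ and $\eta=\tau/\sigma\leq1/1100$. There are signs $p_i,q_i\in\{\pm1\}$, a symmetric $2\times2$ matrix $B$ with $\|B\|\leq3$, matrices $X_i$ with $\|X_i-I\|\leq10\eta$, and $\kappa\in[\frac\iota{2\sigma},\frac{3\iota}{2\sigma}]$ such that $H_i=p_iP+q_iQ+B$ satisfies
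\begin{align}\label{rotid}
\sum_i\pi_iX_i\big(H_i\bm w_i+\sigma(\Lambda\w)_i\big)=\kappa J\sum_i\pi_i\bm w_i
\end{align}
for all $\bm w_1,\dots,\bm w_T\in\R^2$.
\end{lemma}

\begin{proof}
A bilinear form on a product of cubes attains its extremes at vertices, so we can choose signs with $\bm p'\Omega\bm q=-\iota$. For symmetric $B$ with $\|B\|\leq3$, we have $\|H_i\|\leq5$. Consider the system
\begin{align}\label{X}
X_j=I-\sigma^{-1}\sum_iZ^*_{ji}A_i,\qquad A_i=X_iH_i.
\end{align}
Its right side is a $5\eta$-contraction. It therefore has a unique solution, continuous in $B$, with $\|X_i-I\|\leq10\eta$ and $\|A_i-H_i\|\leq50\eta$.

Let $\bar A=\sum_i\pi_iA_i$. Applying $\Lambda^*$ to \eqref{X} and using $\Lambda^*Z^*=I-E$ gives
\begin{align*}
\sigma\sum_i\pi_i\Lambda_{ij}X_i=\pi_j(\bar A-A_j).
\end{align*}
Hence the left side of \eqref{rotid} equals $\bar A\sum_j\pi_j\bm w_j$.

The continuous map $B\mapsto B-(\bar A+\bar A')/2$ takes symmetric values of norm at most $2+50\eta\leq3$. By Brouwer's theorem it has a fixed point. For this $B$, the matrix $\bar A$ is antisymmetric, so $\bar A=\kappa J$ for some real $\kappa$.

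It remains to estimate $\kappa$. By \eqref{X},
\begin{align*}
\sum_j\pi_jX_jH_jX_j'=\bar A-\sigma^{-1}\sum_{i,j}\pi_iZ_{ij}A_jA_i'.
\end{align*}
The left side is symmetric. Subtracting the transpose yields
\begin{align*}
2\kappa J=-\sigma^{-1}\sum_{i,j}\Omega_{ij}A_iA_j'.
\end{align*}
Since $\Omega$ is antisymmetric and annihilates $\one$,
\begin{align*}
\sum_{i,j}\Omega_{ij}H_iH_j=(\bm p'\Omega\bm q)(PQ-QP)=-2\iota J.
\end{align*}
Write $A_iA_j'-H_iH_j=(A_i-H_i)A_j'+H_i(A_j-H_j)'$. By \eqref{defs}, each entry of the $\Omega$-weighted sum of these differences has modulus at most $2\cdot50\eta(6+5)\iota\leq\iota$. Therefore $|2\kappa\sigma-2\iota|\leq\iota$.
\end{proof}

The second lemma provides a vector field whose approximate zeros are hidden. The idea is that of \cite{hpv,rubinstein}. We give a full proof because we need bounds on two derivatives that do not depend on the dimension.

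\begin{lemma}\label{path}
There are absolute constants $c_1\leq1\leq C_1$ and, for all large $n$, a random $C^\infty$ map $V:\R^n\to\R^n$ such that:
\begin{enumerate}
\item[(a)] $V(\bm x)=\bm x$ for $\|\bm x\|\geq C_1$, and $\|V(\bm x)-\bm x\|$, $\|DV(\bm x)\|$ and $\|D^2V(\bm x)\|$ are at most $C_1$ everywhere;
\item[(b)] a deterministic algorithm making at most $e^{c_1n}$ queries to $V$ and all its derivatives queries a point with $\|V(\bm x)\|\leq c_1$ with probability at most $e^{-c_1n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The curve.} A dot now denotes $d/ds$. Fix a smooth $b:\R\to[0,1]$ that vanishes outside $(0,2)$ and has $\dot b>0$ on $(0,1]$. Put $b_j(s)=b(s-j)$ for $j\geq1$. Fix a smooth $b_0$ with $b_0(s)=s$ for $s\leq1$ and $b_0(s)=0$ for $s\geq2$. Consider the curve $\Gamma(s)=(b_j(s))_{j\geq0}$ in $\ell_2$, for $s\geq-3$.

For $s\in(j,j+1]$ with $j\geq0$, the last nonzero coordinate of $\Gamma(s)$ is the $j$-th. This coordinate is positive and has positive derivative. For $s\leq1$ the curve is a straight line. It follows that $\Gamma$ is injective, that $\dot\Gamma\neq0$, and that no convex combination of $\Gamma(s)$ and $\dot\Gamma(s)$ vanishes for $s\geq1$. For $s\geq2$, $\Gamma(s+1)$ is a coordinate shift of $\Gamma(s)$, so compactness makes these properties uniform for parameters at most $5$ apart. Parameters farther apart give disjoint supports, and the larger one exceeds $2$. Thus, for some $c_0\leq1\leq C_0$,
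\begin{gather}
\|\Gamma(s)-\Gamma(\tilde s)\|\geq c_0\min\{|s-\tilde s|,1\},\label{sep}\\
\|\theta\Gamma(s)+(1-\theta)\dot\Gamma(s)\|\geq c_0\quad(s\geq1,\ 0\leq\theta\leq1),\label{comb}
\end{gather}
and $\Gamma$ and its first three derivatives are bounded by $C_0$.

Let $N\geq3$, and let $\bm u_0,\dots,\bm u_N$ be independent uniform unit vectors in $\R^n$. Let $\mathcal G$ be the event that $|\ip{\bm u_i}{\bm u_j}|\leq1/4$ for all $i\neq j$. Define
\begin{align*}
\gamma(s)=\sum_{j=0}^Nb_j(s)\bm u_j,\qquad-3\leq s\leq N+1.
\end{align*}
On $\mathcal G$, the Gram matrix of any four of the $\bm u_j$ has spectrum in $[1/4,7/4]$. Each of the bounds above involves at most four coordinates. After adjusting $c_0$ and $C_0$ by a factor $2$, they therefore hold for $\gamma$. In particular, $\|\dot\gamma\|\geq c_0$.

\emph{The field.} Work on $\mathcal G$, and fix a small absolute $\delta<c_0/8$. Let $\bm x$ be at distance less than $4\delta$ from the curve. By \eqref{sep}, the parameters with $\|\bm x-\gamma(s)\|\leq4\delta$ span an interval of length at most $8\delta/c_0$. If $\delta$ is small enough, the second derivative of $\frac12\|\bm x-\gamma(s)\|^2$ on this interval satisfies
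\begin{align*}
\|\dot\gamma\|^2-\ip{\bm x-\gamma}{\ddot\gamma}\geq c_0^2/2.
\end{align*}
Hence there is a unique nearest parameter $s=s(\bm x)$, and it is continuous in $\bm x$. Put $\bm\nu=\bm x-\gamma(s)$. Where $s$ is not an endpoint, $\bm\nu\perp\dot\gamma(s)$, and the implicit function theorem shows that $s$ is smooth with
\begin{align*}
\nabla s=\dot\gamma/\big(\|\dot\gamma\|^2-\ip{\bm\nu}{\ddot\gamma}\big).
\end{align*}
The first two derivatives of $s$ and $\bm\nu$ are therefore bounded by absolute constants.

Choose three smooth cutoffs whose first two derivatives are bounded independently of $N$:
\begin{itemize}
\item $\chi\in[0,1]$ is $1$ on $[-1,N-1]$ and $0$ outside $(-2,N)$;
\item $\omega\in[0,1]$ is $1$ on $[0,2\delta]$ and $0$ on $[3\delta,\infty)$;
\item $\xi\in[-1,1]$ is $-1$ on $[0,\delta]$ and $1$ on $[2\delta,\infty)$.
\end{itemize}
At distance less than $4\delta$ from the curve, set
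\begin{align*}
V(\bm x)=\bm x+\chi(s)\,\omega(\|\bm\nu\|)\big(\xi(\|\bm\nu\|)\dot\gamma(s)-\gamma(s)\big),
\end{align*}
and set $V(\bm x)=\bm x$ elsewhere. This map is smooth and satisfies (a).

We claim that $\|V(\bm x)\|\geq\delta$ unless $\bm x$ is at distance less than $3\delta$ from the curve and $s>N-1$. At distance at least $3\delta$, we have $V=\bm x$, and the claim holds because $\gamma(0)=\bm0$. Otherwise there are four cases.
\begin{itemize}
\item If $s\leq-2$, then $\|V\|=\|\bm x\|\geq2-3\delta$.
\item If $-2<s\leq1$, then $\gamma=s\bm u_0$, and the component of $V$ orthogonal to $\bm u_0$ is $\bm\nu$. When $\|\bm\nu\|\leq\delta$, the component along $\bm u_0$ is $(1-\chi)s-\chi\leq-1$.
\item If $1\leq s\leq N-1$ and $\|\bm\nu\|\leq2\delta$, then $V=\bm\nu+\xi\dot\gamma$. The two terms are orthogonal, so $\|V\|\geq\min\{\delta,c_0\}$.
\item If $1\leq s\leq N-1$ and $2\delta\leq\|\bm\nu\|<3\delta$, then $V=\bm\nu+(1-\omega)\gamma+\omega\dot\gamma$. By \eqref{comb}, $\|V\|\geq c_0-3\delta$.
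\end{itemize}

\emph{The queries.} For $3\leq l\leq N$, let $V_l$ be the field built from $\bm u_0,\dots,\bm u_l$ with $l$ in place of $N$, using the same $\chi$ on $(-\infty,l-1]$. If these vectors violate the condition in $\mathcal G$, let $V_l$ be the identity. Suppose that $\mathcal G$ holds and
\begin{align}\label{blind}
|\ip{\bm x}{\bm u_j}|\leq c_0^2/4\quad\text{for all }j\geq l-2.
\end{align}
For $s\geq l-1$, the point $\gamma(s)$ combines at most two of these $\bm u_j$, with coefficients in $[0,1]$. Thus $\ip{\bm x}{\gamma(s)}\leq c_0^2/2$, while $\|\gamma(s)\|\geq c_0$. It follows that $\|\bm x-\gamma(s)\|\geq c_0/2>4\delta$. Hence $V=V_l$ near $\bm x$, and $\|V(\bm x)\|\geq\delta$. Both conclusions also hold whenever $\|\bm x\|>C_1$.

Let $K=\lfloor e^{c_1n}\rfloor$ and $N=3K$. Consider the simulated run in which the $t$-th query $\bm x_t$ is answered using $V_{3t}$. Then $\bm x_t$ is independent of the $\bm u_j$ with $j\geq3t-2$. For a fixed unit vector $\bm e$, the standard bound on spherical caps is $\Pr(|\ip{\bm e}{\bm u_j}|\geq a)\leq2e^{-na^2/2}$. By a union bound, outside an event of probability at most $4(N+1)^2e^{-\bar cn}$, with $\bar c$ absolute, $\mathcal G$ holds and every $\bm x_t$ of norm at most $C_1$ satisfies \eqref{blind} with $l=3t$. In that case, induction on $t$ shows that the true run equals the simulated run, and every query has $\|V\|\geq\delta$. Take $c_1<\min\{\delta,\bar c/4\}$ and draw $V$ conditionally on $\mathcal G$. For large $n$, this proves (b).
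\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
We first assume that $\eta=\tau/\sigma\leq\eta_0$, where $\eta_0\leq1/1100$ is a small absolute constant, and construct costs whose parameters are absolute constants. We rescale at the end.

\emph{Encoding the field.} Let $d=2n$, and write points of $\R^d$ as $\bm z=(\bm x,\bm y)$. Take the matrices of Lemma~\ref{rot} and replace each by its Kronecker product with $I_n$. Then \eqref{rotid} holds in $\R^d$, $J\bm z=(\bm y,-\bm x)$, and $0<\kappa\leq3\eta\leq1$. With $V$ from Lemma~\ref{path}, define
\begin{align*}
h(\bm z)&=\ip{\bm x}{\bm y}+\tfrac12\|\bm y-V(\bm x)\|^2,\\
U(\bm z)&=J\bm z+\nabla h(\bm z)=\big(2\bm y-DV'(\bm y-V),\ \bm y-V\big).
\end{align*}
If $U=(U_1,U_2)$, then $V=(U_1+DV'U_2)/2-U_2$. Therefore
\begin{align}\label{decode}
\|V(\bm x)\|\leq(2+C_1)\|U(\bm z)\|.
\end{align}
By Lemma~\ref{path}(a), both $V(\bm x)-\bm x$ and $DV(\bm x)\bm x-\bm x$ are bounded by absolute constants. Hence
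\begin{align*}
\ip{\bm z}{U(\bm z)}&=2\ip{\bm x}{\bm y}+\ip{\bm y-V}{\bm y-DV\bm x}\\
&=\|\bm z\|^2+O(1+\|\bm z\|),
\end{align*}
and there is an absolute $R\geq1$ such that
\begin{align}\label{out}
\ip{\bm z}{U(\bm z)}\geq\|\bm z\|\quad\text{for }\|\bm z\|\geq R.
\end{align}

\emph{The costs.} Let $\theta$ be a smooth radial cutoff that equals $1$ for $\|\bm z\|\leq3R$ and $0$ for $\|\bm z\|\geq4R$. The functions
\begin{align*}
f_i^0(\bm z)=\theta(\bm z)\big(\tfrac12\bm z'H_i\bm z+\kappa h(\bm z)\big)
\end{align*}
and their first two derivatives are bounded by an absolute $C_2$. Fix a smooth $a\geq0$ that equals $0$ on $[0,2R]$ and $C_2+1$ on $[3R,\infty)$. Define $\psi$ by $\psi(\bm0)=0$ and $\nabla\psi(\bm z)=a(\|\bm z\|)\bm z$, and set
\begin{align}\label{hard}
f_i=f_i^0+\psi+C_2.
\end{align}
For an absolute $C_3$, we have $f\in\mathcal F_d(C_3,C_3)$, $\Delta\leq C_3$, and $\|\nabla f_i\|\leq C_3$ on the ball of radius $3R$.

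For $\|\bm z\|\geq3R$ we have $\ip{\bm z}{\nabla f_i(\bm z)}\geq\|\bm z\|^2$. If $\bm w_i$ is a block of $\w$ of largest norm, then $\ip{\bm w_i}{(\Lambda\w)_i}\geq0$. Consequently,
\begin{align}\label{maxp}
\|\bm w_i\|=\bn{\w}\geq3R\ \Longrightarrow\ \ip{\bm w_i}{\bm r_i}\geq\|\bm w_i\|^2.
\end{align}
Compose $\w\mapsto\w-\rr(\w)$ with the projection onto the product of the balls of radius $3R$. By Brouwer's theorem, this map has a fixed point. There, each $\bm r_i$ either vanishes or is a negative multiple of a block $\bm w_i$ of norm $3R$. The latter is excluded by \eqref{maxp}, so the fixed point is an exact equilibrium.

\emph{Decoding an equilibrium.} Suppose that $\bn{\rr(\w)}\leq c_2\kappa$, where $c_2\leq1$, and let $\bm z=(\bm x,\bm y)=\sum_i\pi_i\bm w_i$. By \eqref{maxp}, $\bn{\w}<3R$. By \eqref{split}, $\|\bm w_i-\bm z\|\leq(C_3+1)\eta$ for all $i$. With $a_i=a(\|\bm w_i\|)$, we have
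\begin{align*}
\bm r_i=H_i\bm w_i+\sigma(\Lambda\w)_i+\kappa\nabla h(\bm w_i)+a_i\bm w_i.
\end{align*}
Multiply by $\pi_iX_i/\kappa$, sum over $i$, and apply \eqref{rotid}. The gradient and Hessian of $h$ are bounded by absolute constants on the ball of radius $3R$, so $\|X_i\nabla h(\bm w_i)-\nabla h(\bm z)\|\leq C_4\eta$. Therefore
\begin{align}\label{reduced}
\Big\|U(\bm z)+\frac1\kappa\sum_i\pi_ia_iX_i\bm w_i\Big\|\leq2c_2+C_4\eta.
\end{align}
Choose $c_2$ and $\eta_0$ so small that the right side is at most $c_1/(2+C_1)<1$, and that $\|\bm w_i-\bm z\|\leq R$ and $\|X_i\bm w_i-\bm z\|\leq R$.

If $\|\bm z\|\geq R$, then $\ip{\bm z}{X_i\bm w_i}\geq0$ for all $i$. By \eqref{out}, the left side of \eqref{reduced} is then at least $1$, a contradiction. Thus $\|\bm z\|<R$, every $\bm w_i$ has norm less than $2R$, and all the $a_i$ vanish. Now \eqref{decode} and \eqref{reduced} give $\|V(\bm x)\|\leq c_1$.

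A query to the costs can be answered by one query to $V$. An algorithm that outputs a $c_2\kappa$-equilibrium therefore queries, after one more step, a point with $\|V\|\leq c_1$. Let $c\leq c_1/4$ and let $d$ be large. By Lemma~\ref{path}(b), an algorithm with $e^{cd}$ queries and a fixed random seed succeeds with probability at most $e^{-cd}$. Averaging over the seed gives a fixed $V$ for which the same bound holds.

\emph{Rescaling.} For general $\sigma,L,\zeta$, put
\begin{align*}
\lambda_0=\min\{L/C_3,\ \eta_0\sigma/\tau\},\qquad\ell=\zeta/(C_3\lambda_0).
\end{align*}
Construct \eqref{hard} for the strength $\sigma/\lambda_0$, and use the costs $\lambda_0\ell^2f_i(\cdot/\ell)$. They belong to $\mathcal F_d(L,\zeta)$. Their residual at $\ell\w$, for the strength $\sigma$, is $\lambda_0\ell$ times the unscaled residual at $\w$. The accuracy shown to be hard is thus at least
\begin{align*}
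\lambda_0\ell\cdot\frac{c_2\iota\lambda_0}{2\sigma}=\frac{c_2}{2C_3}\cdot\frac{\lambda_0\zeta\iota}\sigma.
\end{align*}
Moreover, $\Delta\leq C_3\lambda_0\ell^2$, and an equilibrium lies within radius $3R\ell$. Since $\lambda_0/\lambda$ is bounded above and below by absolute constants, the theorem follows.
\end{proof}

\begin{corollary}\label{main}
If $\sigma\geq10L\tau$, then \eqref{headline} holds. If $\sigma<10L\tau$, then
\begin{align*}
\frac{c\,\zeta\iota}{10\tau}\leq\varepsilon^\star\leq\frac{2\zeta\iota}{\mu\pi_{\min}^{3/2}}.
\end{align*}
For all $\sigma,L,\zeta>0$, $\varepsilon$-equilibria can be found with a number of queries polynomial in $d$, $\Delta$ and $1/\varepsilon$ if and only if $M$ is reversible.
\end{corollary}

\begin{proof}
For the upper bounds, return the iterate of smallest residual in Theorem~\ref{upper} or Theorem~\ref{weak}. The lower bounds follow from Theorem~\ref{lower}, in which neither the accuracy nor the bound on $\Delta$ depends on $d$. Finally, $\iota=0$ exactly when $M$ is reversible.
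\end{proof}

\subsection{Relation with Multi-Task Learning}

The comparison with regularized multi-task learning in \cite{bai19} separates symmetric from asymmetric transfer. For nonconvex costs, the dividing line is reversibility. If $M$ is reversible, MGD is gradient descent on the weighted regularized objective \eqref{Psi}, however unequal $m_{ij}$ and $m_{ji}$ may be. If $M$ is irreversible, no efficient reformulation as smooth minimization exists, even with auxiliary variables. Indeed, suppose that a nonnegative objective had polynomially bounded smoothness and initial value, that its gradient could be evaluated with polynomially many queries, and that its points of inverse-polynomial gradient norm yielded $\varepsilon$-equilibria. Gradient descent on it would contradict Theorem~\ref{lower}.

\section{Applications}

\subsection{Multi-Label Logistic Models}

Consider $n$ instances with labels $y_j^i\in\{0,1\}$. Let $\varphi_j(\bm w)$ be the score that a model with parameter $\bm w$ assigns to instance $j$. The architecture is the same for all labels, and the costs are
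\begin{align}\label{logit}
f_i(\bm w)=\frac1n\sum_{j=1}^n\Big(\log\big(1+e^{\varphi_j(\bm w)}\big)-y_j^i\varphi_j(\bm w)\Big)+\frac\rho2\|\bm w\|^2.
\end{align}
The experiments of \cite{bai19} use linear scores. For general scores,
\begin{align*}
\nabla f_i-\nabla f_k=\frac1n\sum_j(y_j^k-y_j^i)\nabla\varphi_j.
\end{align*}
Thus $\zeta$ is at most the Lipschitz constant of the scores times the largest fraction of instances on which two labels disagree. The lower bound already holds within this family.

\begin{corollary}
Up to an additive constant, the instances of Theorem~\ref{lower} have the form \eqref{logit} with $n=3$, $\rho>0$, and smooth scores that are constant outside a ball. The lower bound remains valid if the algorithm knows the labels and queries the scores.
\end{corollary}

\begin{proof}
By \eqref{hard}, the rescaled costs equal
\begin{align*}
p_iF_1+q_iF_2+F_3+\tfrac\rho2\|\cdot\|^2
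\end{align*}
up to a constant, where $F_1,F_2,F_3$ are smooth, compactly supported and independent of $i$. Give task $i$ the labels $\big(\frac{1-p_i}2,\frac{1-q_i}2,0\big)$. Put $\varphi_1=6F_1$ and $\varphi_2=6F_2$, and define $\varphi_3$ by
\begin{align*}
\log(1+e^{\varphi_3})=b+3\sum_{k=1}^3F_k-\sum_{k=1}^2\log(1+e^{\varphi_k}).
\end{align*}
Here the constant $b$ is chosen, independently of $V$, so that the right side is at least $1$. Substitution into \eqref{logit} gives the required costs. The labels do not depend on $V$, and a query to the scores is answered by one query to $V$.
\end{proof}

\subsection{Transfer Rules}

\subsubsection{Label correlations}
Let $(s_{ij})$ be a symmetric, nonnegative and irreducible similarity matrix with positive diagonal, and let $\beta_j>0$ measure the reliability of task $j$. The rule
\begin{align*}
m_{ij}=\frac{s_{ij}\beta_j}{\sum_ks_{ik}\beta_k}
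\end{align*}
is reversible, with $\pi_i$ proportional to $\beta_i\sum_ks_{ik}\beta_k$. It includes the row-normalized cosine similarity of \cite{bai19}, so Theorem~\ref{weak} applies to that algorithm with no error floor. In contrast, suppose that each task keeps only its most similar neighbors. If the resulting matrix is irreducible and has a one-way edge, then $\iota>0$ and Theorem~\ref{lower} applies.

\subsubsection{Three tasks}
Every irreducible chain on two states is reversible, so three tasks are needed for hardness. They also suffice. For $0\leq\epsilon\leq1$, let
\begin{align*}
M=E+\frac\epsilon3A,\qquad A=\begin{bmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{bmatrix},
\end{align*}
where $E=\frac13\one\one'$. From $A^2=-3(I-E)$ we obtain $Z=(3I-3E+\epsilon A)/(3+\epsilon^2)$, and hence
\begin{align*}
\iota=\frac{8\epsilon}{3(3+\epsilon^2)},\qquad\tau=\frac{4+2\epsilon}{3-\epsilon^2}\leq3.
\end{align*}
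Here $\mu=1$ and $\pi_{\min}=1/3$. Corollary~\ref{main} therefore gives
\begin{align*}
\varepsilon^\star=\Theta\big(\epsilon\,\zeta\min\{1,L/\sigma\}\big)
\end{align*}
over the whole range of parameters, with absolute constants. This matrix is doubly stochastic, so double stochasticity cannot replace reversibility.

\subsubsection{Decentralized gradient descent}
Taking $\sigma=1/\alpha$ gives DGD with mixing matrix $M$. For $\alpha\leq1/(10L\tau)$, its fixed-point equation can be solved with a dimension-free number of queries up to an error $\bn{\w-M\w+\alpha\nabla f(\w)}$ of order $\alpha^2L\zeta\iota$, and no further. In particular, the vanishing-residual guarantee of \cite{zeng} extends to reversible matrices and to no other irreducible matrices with positive diagonal.

\section{Conclusion}

In this paper, we determined when the equilibrium of MGD can be computed for nonconvex costs. For a fixed irreducible transfer matrix, it can be approximated efficiently to any accuracy exactly when the matrix is reversible. Otherwise there is an accuracy threshold, proportional to the irreversibility $\iota$, below which exponentially many queries are needed. For $\sigma\geq10L\tau$, the threshold is $L\zeta\iota/\sigma$ up to absolute constants, and MGD attains it. For weaker transfer, our bounds differ by a factor of order $\tau/(\mu\pi_{\min}^{3/2})$. Closing this gap, and treating reducible or time-varying transfer, remain open.

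\end{document}
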